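# RATES OF THE VARIABLE STEPSIZE HYBRID METHOD FOR THE SFPMOS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the anchoring step slows down the hybrid method of Xue and Cui, with variable stepsizes, for the consistent split feasibility problem with multiple output sets. For affine sets it does not. If the associated normal operator has closed range, the error contracts at each step by the factor of the best constant stepsize gradient method, and this factor is sharp. Without closed range, a source condition of any order $\mu>0$ gives the rate $O(n^{-\mu})$, so there is no saturation. One redundant half-plane can slow the method to order $1/n$. A variant with separate memory half-spaces converges linearly for mixtures of affine and smooth sets, under Slater, closed range and interior ball conditions.

**Keywords.** Hybrid method; Linear convergence; Source condition; Split feasibility problem; Variable stepsize.

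## 1. INTRODUCTION

Let $H$ and $H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear mappings, and let $C\subset H$ and $Q_i\subset H_i$ be closed convex sets. The split feasibility problem with multiple output sets (SFPMOS) of Reich, Truong and Mai [17] asks for a point of
$$\mathscr S=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).$$
The case $N=1$ is the problem of Censor and Elfving [4], for which the standard solver is Byrne's CQ method [3]. Put $Q_0=C$, $A_0=I$ and
$$d(x)^2=\sum_{i=0}^N\|(I-P_{Q_i})A_ix\|^2,\qquad g(x)=\sum_{i=0}^NA_i^*(I-P_{Q_i})A_ix .$$
Xue and Cui [19] studied the hybrid method
$$
\begin{cases}
z_n=x_n-r_ng(x_n),\\
\mathscr E_n=\{z:\langle z_n-z,x_n-z_n\rangle\ge0\},\\
\mathscr F_n=\{z:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{\mathscr E_n\cap\mathscr F_n}(x_0).
\end{cases}\tag{1.1}
$$
They proved strong convergence to $x^\dagger=P_{\mathscr S}(x_0)$ for consistent problems in two cases: when $0<r\le r_n\le1/\sum_i\|A_i\|^2$, and when
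$$r_n=d(x_n)^2/\|g(x_n)\|^2. \tag{1.2}$$
They introduced the second rule to avoid computing $\|A_i\|$, and gave no rate. The anchored projection goes back to Haugazeau [9]; see also [2]. Related cuts and stepsizes appear in [6, 13].

The rates known to us for Haugazeau's scheme are sublinear. Under linear regularity, Pang [15] obtained $O(1/n)$ for the objective value and $O(n^{-1/2})$ for the iterates, and showed that the first rate is attained with two half-spaces. Combettes and Pokutta [5] obtained bounds of the same order for $\ell_p$ balls. The anchor also resembles a Tikhonov penalty, whose rate stops improving beyond a certain smoothness [8]. It is therefore natural to ask:

*With the stepsize (1.2), does the anchor cost any speed?*

For affine sets, we show that (1.2) keeps all iterates on the sphere with diameter $[x_0,x^\dagger]$. Let $M$ be the linear part of $g$. Our results for consistent problems are as follows.

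1. If the sets are affine and $M$ has closed range, the error contracts by $(\kappa-1)/(\kappa+1)$ at every step, where $\kappa$ is the condition number of $M$. This is sharp. Asymptotically, $\kappa$ can be replaced by the condition number on the hyperplane orthogonal to $x_0-x^\dagger$ (Theorem 4.1).
2. If the sets are affine and $\mu>0$, the error is $O(n^{-\mu})$ whenever the unanchored constant stepsize iteration has that rate (Theorem 5.1 and Corollary 5.2). No closed range is needed, and $\mu$ is arbitrary.
3. One redundant nonaffine constraint, or one shorter step, can give an error of exact order $1/n$ (Example 6.1). A variant with separate memory half-spaces converges linearly under Slater, closed range and interior ball conditions (Theorem 6.3).

For affine sets, the unanchored iteration with stepsize (1.2) is the classical minimal error method; see [8, 14]. Conjugate gradient methods have better worst-case bounds on linear equations. Our point is that the anchor can be kept without losing the gradient method's rates. For nonaffine sets, the closest result is that of Wang and Pong [18], who prove linear convergence of a Dykstra-type method. They allow sets with corners, which Theorem 6.3 does not. On the other hand, they work in finite dimensions, use the norms $\|A_i\|$, and impose a genericity condition on $x_0$.

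Section 2 lists the tools. Section 3 rewrites the affine iteration as a projection onto a cone. Sections 4 and 5 treat closed and nonclosed range, and Section 6 treats nonaffine sets.

## 2. PRELIMINARIES

Throughout, $\mathscr S\ne\emptyset$ and $x_0\notin\mathscr S$. Method (1.1)–(1.2) stops when $g(x_n)=0$, and we then extend the sequence as a constant. With (1.2), the first half-space is
$$\mathscr E_n=\{z:\langle g(x_n),z-x_n\rangle\le-d(x_n)^2\}. \tag{2.1}$$
We use three standard facts.

**Lemma 2.1.** *If $A_iz\in Q_i$, then $\langle A_i^*(I-P_{Q_i})A_ix,x-z\rangle\ge\|(I-P_{Q_i})A_ix\|^2$ for all $x$. Equality holds if $Q_i$ is affine.*

**Lemma 2.2.** *Let $G=\{z:\langle w_j,z\rangle\le c_j,\ j=1,\dots,k\}$ be nonempty. A point $p\in G$ equals $P_G(a)$ if and only if $a-p=\sum_jt_jw_j$ with $t_j\ge0$ and $t_j(\langle w_j,p\rangle-c_j)=0$ for all $j$. If every $c_j=0$, then $a-p$ is the projection of $a$ onto the convex cone generated by the $w_j$, and $\langle p,a-p\rangle=0$.*

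**Lemma 2.3** (Hoffman [11]). *Let $B:\mathbb R^N\to H$ be linear, and suppose that $\Lambda=\{\lambda\ge0:B\lambda=b\}$ is nonempty. There is $c>0$ such that $\operatorname{dist}(\lambda,\Lambda)\le c\|B\lambda-b\|$ for all $\lambda\ge0$.*

## 3. EQUIVALENT CONE PROJECTION PROBLEMS

In Sections 3–5, all of $Q_0,\dots,Q_N$ are affine, and $\{x_n\}$ is generated by (1.1)–(1.2). Let $\Pi_i$ be the orthogonal projection onto $(Q_i-Q_i)^\perp$, and put
$$M=\sum_{i=0}^NA_i^*\Pi_iA_i,\qquad X=(\ker M)^\perp,\qquad L=\|M\|.$$
Then $g(x)=M(x-x^\dagger)$, $d(x)^2=\langle M(x-x^\dagger),x-x^\dagger\rangle$ and $\mathscr S=x^\dagger+\ker M$. We write
$$a=x_0-x^\dagger\in X,\quad e_n=x_n-x^\dagger,\quad v_n=a-e_n,\quad \varepsilon_n=\|e_n\|,\quad d_n=d(x_n).$$

**Theorem 3.1.** *For every $n$, we have $e_n\in X$ and*
$$\langle e_n,v_n\rangle=0,\quad\text{that is,}\quad\langle e_n,a\rangle=\varepsilon_n^2. \tag{3.1}$$
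*If $e_n\neq0$, then $v_{n+1}$ is the projection of $a$ onto the convex cone generated by $v_n$ and $Me_n$. Writing*
$$v_{n+1}=\alpha_nv_n+\beta_nMe_n,\qquad\alpha_n,\beta_n\ge0, \tag{3.2}$$
*we have*
$$\beta_n\ge1/L,\qquad\beta_nd_n^2\le\varepsilon_n^2-\varepsilon_{n+1}^2. \tag{3.3}$$
*Moreover, $\varepsilon_n\to0$.*

*Proof.* Since $v_0=0$, the first assertions hold for $n=0$. Assume them for $n$, with $e_n\ne0$. Then $d_n>0$ and $Me_n\neq0$. By (2.1) and (3.1),
$$\mathscr E_n-x^\dagger=\{w:\langle Me_n,w\rangle\le0\},\qquad\mathscr F_n-x^\dagger=\{w:\langle v_n,w\rangle\le0\}.$$
Lemma 2.2 gives the cone description, (3.2), and (3.1) for $n+1$. By (3.2), $e_{n+1}\in X$.

Next, $\varepsilon_{n+1}^2=\langle e_{n+1},e_n+v_n\rangle\le\langle e_{n+1},e_n\rangle$. Pairing (3.2) with $e_n$ gives $\beta_nd_n^2=\varepsilon_n^2-\langle e_n,e_{n+1}\rangle$. Hence
$$\|e_n-e_{n+1}\|^2\le\beta_nd_n^2\le\varepsilon_n^2-\varepsilon_{n+1}^2 .$$
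Also $d_n^2\le\langle Me_n,e_n-e_{n+1}\rangle\le\sqrt L\,d_n\|e_n-e_{n+1}\|$. Together these prove (3.3).

Finally, (3.3) gives $d_n\to0$, so $Me_n\to0$. The bounded sequence $\{e_n\}\subset X$ therefore converges weakly to $0$, and (3.1) gives $\varepsilon_n\to0$. □

## 4. CONVERGENCE RATE WITH CLOSED RANGE

Suppose that $M$ has closed range, so that the bottom $m$ of its spectrum on $X$ is positive. Let $m'$ and $L'$ be the infimum and supremum of $\langle Mw,w\rangle$ over the unit vectors $w\in X\cap a^\perp$. Then $m\le m'\le L'\le L$ whenever $\dim X>1$. Put
$$q=\frac{L-m}{L+m},\qquad q'=\frac{L'-m'}{L'+m'}.$$

**Theorem 4.1.** *Let the sets be affine, and let $M$ have closed range.*

(1) *Until the method stops, $\|x_{n+1}-x^\dagger\|\le\|z_n-x^\dagger\|\le q\|x_n-x^\dagger\|$.*

(2) *If the method does not stop, then $\limsup_n\varepsilon_{n+1}/\varepsilon_n\le q'$.*

(3) *For any $0<m<L$ and $\eta>0$, there are an affine problem in $\mathbb R^3$ with these spectral bounds and a point $x_0$ such that $\varepsilon_{n+1}\ge(q-\eta)\varepsilon_n$ and $\varepsilon_n>0$ for all $n\ge1$.*

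*Proof.* (1) For $t\ge0$, the point $v_n+tMe_n$ belongs to the cone of Theorem 3.1. Hence $\varepsilon_{n+1}\le\|e_n-tMe_n\|$. The right side is minimized by $t=r_n$, where it equals $\|z_n-x^\dagger\|$. It is at most $q\varepsilon_n$ for $t=2/(L+m)$.

(2) If $\dim X=1$, the method stops by (1). Otherwise, let $P_n$ and $P$ be the orthogonal projections of $X$ onto $X\cap v_n^\perp$ and $X\cap a^\perp$. By (3.1), the projection of $a$ onto $\operatorname{span}\{v_n,Me_n\}$ is $v_n+t_nP_nMe_n$, where
$$t_n=\frac{d_n^2}{\|P_nMe_n\|^2}\le\frac{\varepsilon_n^2}{d_n^2}\le\frac1m .$$
The coefficient of $v_n$ in this point is $1-t_n\langle Me_n,v_n\rangle/\|v_n\|^2$, which is nonnegative if $L\varepsilon_n\le m\|v_n\|$. In that case the point belongs to the cone, so
$$e_{n+1}=e_n-t_nP_nMe_n,\qquad\varepsilon_{n+1}=\min_t\|(P_n-tP_nMP_n)e_n\|. \tag{4.1}$$
Since $v_n\to a\ne0$, this holds for all large $n$, and $P_n\to P$ in norm. Take $t=2/(L'+m')$ and note that $\|P-tPMP\|=q'$.

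(3) Let $C=\mathbb R^3$, $Q_1=\{0\}$ and $A_1=M^{1/2}$, where $M=\operatorname{diag}(m,L,\frac{m+L}2)$. Take $a=x_0=(\sigma\sqrt L,-\sigma\sqrt m,1)$ with $\sigma>0$ small. All implied constants below depend only on $m$ and $L$. A direct calculation gives
$$e_1=\sigma q(\sqrt L,\sqrt m,0)+O(\sigma^2).$$
By (1), $\sum_{n\ge1}\varepsilon_n=O(\sigma)$, and (4.1) holds for every $n\ge1$ with $e_n\neq0$.

On the plane $a^\perp$, put $M'=PMP$. For $w\ne0$, define
$$f(w)=\sin\angle(w,M'w),\qquad \Phi(w)=w-\frac{\langle M'w,w\rangle}{\|M'w\|^2}M'w .$$
Then $\|\Phi(w)\|=f(w)\|w\|$ and $\Phi(w)\perp M'w$. By symmetry, $w\perp M'\Phi(w)$. Since the space is a plane, for $\Phi(w)\neq0$ this gives
$$f(\Phi(w))=|\cos\angle(w,\Phi(w))|=f(w).$$

Put $w_n=Pe_n$. By (3.1), $e_n=w_n+O(\varepsilon_n^2)$, and clearly $P_n=P+O(\varepsilon_n)$. Thus (4.1) gives $e_{n+1}=\Phi(w_n)+O(\varepsilon_n^2)$. The function $f$ is Lipschitz on the unit circle. Hence, as long as $f(w_n)\ge q/2$,
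$$\varepsilon_{n+1}/\varepsilon_n=f(w_n)+O(\varepsilon_n),\qquad f(w_{n+1})=f(w_n)+O(\varepsilon_n).$$
As $\sigma\to0$, the value $f(w_1)$ tends to the sine of the angle between $(\sqrt L,\sqrt m)$ and $(m\sqrt L,L\sqrt m)$, which is $q$. The perturbations sum to $O(\sigma)$. By induction, $\varepsilon_{n+1}/\varepsilon_n\to q$ uniformly in $n\ge1$ as $\sigma\to0$. □

**Remark 4.2.** Suppose that $1<\dim X<\infty$, that $m$ is a simple eigenvalue, and that $a$ is not orthogonal to its eigenvector. Then $m'>m$, so $q'<q$: the anchor strictly improves the asymptotic bound. A similar passage to an orthogonal complement is familiar from gradient methods for eigenvectors [10]. The zigzag used in (3) is the classical one of steepest descent [1].

## 5. CONVERGENCE RATE WITH NONCLOSED RANGE

We now drop the closed range assumption. Let $E_\lambda$ be the spectral projection of $M$ for $[0,\lambda]$. We use the source condition
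$$\|E_\lambda(x_0-x^\dagger)\|\le R\lambda^\mu\qquad\text{for all }\lambda>0, \tag{5.1}$$
where $R,\mu>0$. It holds, for some $R$, whenever $x_0-x^\dagger\in\operatorname{ran}M^\mu$.

The difficulty is that (3.2) adds a multiple of $a$ to the error at each step, with a coefficient $1-\alpha_n$ of either sign. We handle this by bounding products of the $\alpha_n$, using Tikhonov resolvents as test vectors.

**Theorem 5.1.** *Let the sets be affine, and let (5.1) hold for some $\mu>0$. Then $\|x_n-x^\dagger\|=O(n^{-\mu})$, with a constant depending on the problem and on $x_0$.*

*Proof.* We may assume that the method does not stop. Then $\varepsilon_n$ decreases strictly to $0$. Let $\nu$ be the spectral measure of $a$, so that $\nu([0,\lambda])\le R^2\lambda^{2\mu}$ and $\nu(\{0\})=0$.

**Case 1: $\mu<1/2$.** Integration by parts gives $\int_{(\lambda,\infty)}t^{-1}d\nu(t)\le R^2\lambda^{2\mu-1}/(1-2\mu)$. Splitting the inner product in (3.1) at $\lambda$, we get
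$$\varepsilon_n^2\le\varepsilon_nR\lambda^\mu+d_n\frac{R\lambda^{\mu-1/2}}{\sqrt{1-2\mu}} .$$
Choose $\lambda$ with $R\lambda^\mu=\varepsilon_n/2$. Then $d_n^2\ge(1-2\mu)\lambda\varepsilon_n^2$. By (3.3), $\varepsilon_{n+1}^2\le\varepsilon_n^2(1-c\varepsilon_n^{1/\mu})$ for some $c>0$. Hence $\varepsilon_{n+1}^{-1/\mu}\ge\varepsilon_n^{-1/\mu}+c/(2\mu)$, which gives the assertion.

**Case 2: $\mu\ge1/2$.** Put $\gamma=1/(2\mu)$.

*Step 1.* We show that there is $K\ge1$ with
$$\prod_{k=i}^{n-1}\alpha_k\le K\Big(\frac{\varepsilon_i}{\varepsilon_n}\Big)^\gamma\qquad(0\le i\le n). \tag{5.2}$$
For $\tau>0$, put
$$\omega_\tau=(M+\tau I)^{-1}a,\quad s(\tau)=\tau\|\omega_\tau\|,\quad\varphi(\tau)=\langle\omega_\tau,a\rangle,\quad\eta(\tau)=\frac{\tau\|\omega_\tau\|^2}{\varphi(\tau)}.$$
The function $s$ is continuous and increases strictly from $0$ to $\|a\|$.

We first check that $\eta(\tau)\to0$ as $\tau\to0$. Since $\mu\ge1/2$ and $\nu$ is finite, $\nu([0,t])\le R_1t$ for some $R_1$ and all $t>0$. Thus
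$$\tau\|\omega_\tau\|^2=\int\frac{\tau\,d\nu(t)}{(t+\tau)^2}=\int_0^\infty\frac{2\tau\,\nu([0,t])}{(t+\tau)^3}\,dt\le R_1 .$$
As $\tau\downarrow0$, $\varphi(\tau)$ increases to $\int t^{-1}d\nu$. If this limit is infinite, then $\eta(\tau)\to0$. If it is finite, dominated convergence gives $\tau\|\omega_\tau\|^2\to0$, and again $\eta(\tau)\to0$.

Now let $i<j$ satisfy $\varepsilon_{j-1}\ge\varepsilon_i/2$, and choose $\tau$ with $s(\tau)=\varepsilon_i/2$. For $i\le k<j$, (3.1) gives
$$\langle Me_k,\omega_\tau\rangle=\langle e_k,a-\tau\omega_\tau\rangle\ge\varepsilon_k^2-\varepsilon_ks(\tau)\ge0 .$$
By (3.2), $\langle v_{k+1},\omega_\tau\rangle\ge\alpha_k\langle v_k,\omega_\tau\rangle$ for these $k$. For $i\le k\le j$, we also have
$$|\langle v_k,\omega_\tau\rangle-\varphi(\tau)|=|\langle e_k,\omega_\tau\rangle|\le2s(\tau)\|\omega_\tau\|=2\eta(\tau)\varphi(\tau).$$
Since $\tau\to0$ as $i\to\infty$, there is $n_0$ such that, for $i\ge n_0$,
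$$\prod_{k=i}^{j-1}\alpha_k\le\frac{1+2\eta(\tau)}{1-2\eta(\tau)}\le2^\gamma .$$
For $n_0\le i<n$, divide $\{i,\dots,n-1\}$ greedily into such blocks. There are at most $1+\log_2(\varepsilon_i/\varepsilon_n)$ of them, so (5.2) holds with $K=2^\gamma$. Enlarging $K$ accounts for the finitely many factors with $k<n_0$.

*Step 2.* By (3.2), $e_n=p_n(M)a$ for the polynomials defined by $p_0=1$ and
$$1-p_n(\lambda)=\lambda\sum_{k<n}\beta_kp_k(\lambda)\prod_{l=k+1}^{n-1}\alpha_l .$$
Define
$$B_n=\sum_{k<n}\beta_k\Big(\frac{\varepsilon_{k+1}}{\varepsilon_n}\Big)^\gamma .$$
By (3.3), $B_n\ge n/L$. For $j\le n$ and $\lambda\ge0$, (5.2) and $\varepsilon_j\ge\varepsilon_n$ give
$$|p_j(\lambda)|\le1+K\lambda\sum_{k<j}\beta_k\Big(\frac{\varepsilon_{k+1}}{\varepsilon_n}\Big)^\gamma|p_k(\lambda)| .$$
The discrete Gronwall inequality yields $|p_n(\lambda)|\le\exp(K\lambda B_n)$. Hence, by (5.1),
$$\|E_\lambda e_n\|\le R\lambda^\mu\exp(K\lambda B_n). \tag{5.3}$$

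*Step 3.* Put $h=4/\gamma$ and $Y=h\,(2R\exp(Kh))^{1/\mu}$. We prove by induction that
$$Y_n:=B_n\varepsilon_n^{1/\mu}\le Y .$$
Clearly $Y_0=0$. Assume $Y_n\le Y$, and take $\lambda=h\varepsilon_n^{1/\mu}/Y$. Then $\lambda B_n\le h$, so (5.3) gives $\|E_\lambda e_n\|\le\varepsilon_n/2$. Consequently $d_n^2\ge\lambda\varepsilon_n^2/2$.

Write $t=\varepsilon_{n+1}/\varepsilon_n\in(0,1)$. By (3.3),
$$\beta_n\varepsilon_n^{1/\mu}\le\frac{2(1-t^2)}{\lambda}\varepsilon_n^{1/\mu}=\frac\gamma2(1-t^2)Y\le\gamma Y\ln\frac1t .$$
Since $B_{n+1}=t^{-\gamma}B_n+\beta_n$ and $1/\mu=2\gamma$, we obtain
$$Y_{n+1}=t^\gamma Y_n+t^{2\gamma}\beta_n\varepsilon_n^{1/\mu}\le t^\gamma\Big(1+\gamma\ln\frac1t\Big)Y\le Y .$$
This completes the induction. Since $B_n\ge n/L$, we conclude that $\varepsilon_n\le(LY/n)^\mu$. □

Let $T=I-rg$, with $r>0$, be the fixed point mapping of [19, Theorem 3.1]. For affine sets, its iterates are those of Landweber's method.

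**Corollary 5.2.** *Let the sets be affine and let $\mu>0$. If $\|T^nx_0-x^\dagger\|=O(n^{-\mu})$, then $\|x_n-x^\dagger\|=O(n^{-\mu})$.*

*Proof.* We have $T^nx_0-x^\dagger=(I-rM)^na$. On $[0,1/(2rn)]$, Bernoulli's inequality gives $(1-r\lambda)^n\ge1/2$. Hence $\|E_{1/(2rn)}a\|=O(n^{-\mu})$. By monotonicity in $\lambda$, (5.1) follows, and Theorem 5.1 applies. □

We do not claim a matching lower bound in Theorem 5.1.

## 6. ITERATIVE METHOD WITH SEPARATE MEMORY HALF-SPACES

The preceding results rest on the fact that $x^\dagger$ lies on the boundary of every cut. A single cut without this property can destroy the linear rate. The following example is in the spirit of [15, Section 7].

**Example 6.1.** Let $H=\mathbb R^2$, $C=\{0\}$, $x_0=(1,0)$, $A_1(\xi_1,\xi_2)=(7\xi_1+4\xi_2)/5$ and $Q_1=(-\infty,2/5]$. The second constraint is redundant. Method (1.1)–(1.2) gives $g(x_0)=(12/5,4/5)$, $r_0=5/16$ and $x_1=(1/4,-1/4)$. We claim that
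$$x_n=(t_n,(-1)^nt_n),\qquad t_1=\tfrac14,\qquad t_{n+1}=t_n-2t_n^2 .$$
These points satisfy $A_1x_n\in Q_1$, so $\mathscr E_n=\{z:\langle x_n,z\rangle\le0\}$. The proposed $x_{n+1}$ lies on the boundaries of both $\mathscr E_n$ and $\mathscr F_n$. Moreover,
$$x_0-x_{n+1}=\alpha(x_0-x_n)+(\alpha+1-2t_n)x_n,\qquad\alpha=1-2t_{n+1}>0 .$$
Lemma 2.2 proves the claim. Since $1/t_{n+1}=1/t_n+2/(1-2t_n)$, we get $n\|x_n-x^\dagger\|\to1/\sqrt2$.

Now replace the output data by $A_1(\xi_1,\xi_2)=(\xi_1+\xi_2)/\sqrt2$ and $Q_1=\{0\}$. Theorem 4.1 applies with $q=1/3$. Suppose, however, that we take one step with $r_0=1/\sum_i\|A_i\|^2=1/2$ and use (1.2) afterwards. Then $x_1=(1/4,-1/4)$ again. Since $(1,\pm1)$ are eigenvectors of $M$, the same slow sequence results.

In the first problem, the loss comes from merging cuts of different sets into one half-space $\mathscr F_n$. We therefore keep them apart. Aggregating cuts by their multipliers is a device of bundle methods [12], and projecting onto collections of supporting half-spaces is studied in [16].

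Relabel the data so that $Q_0$ is the product of all the affine sets and $A_0$ is the corresponding product mapping. Thus $A_0$ need no longer be $I$; if there are no affine sets, take $A_0=0$ and $Q_0=\{0\}$. The remaining sets are $Q_1,\dots,Q_N$. Put
$$S_i=A_i^{-1}(Q_i),\qquad d_i(x)=\|(I-P_{Q_i})A_ix\|,\qquad g_i(x)=A_i^*(I-P_{Q_i})A_ix .$$

**Algorithm 6.2.** Choose $x_0\in H$, and set $v_0^i=0$ for $i=0,\dots,N$. Given $x_n$ and the $v_n^i$, compute
$$
\begin{cases}
\mathscr E_n^i=\{z:\langle g_i(x_n),z-x_n\rangle\le-d_i(x_n)^2\},\\
\mathscr F_n^i=\{z:\langle v_n^i,z-x_n\rangle\le0\},\\
x_{n+1}=P_{\bigcap_i(\mathscr E_n^i\cap\mathscr F_n^i)}(x_0),\\
v_{n+1}^i=\alpha_n^iv_n^i+\beta_n^ig_i(x_n),
\end{cases}
$$
where $\alpha_n^i,\beta_n^i\ge0$ are any multipliers of $\mathscr F_n^i$ and $\mathscr E_n^i$ given by Lemma 2.2.

Each step solves a quadratic program in $2(N+1)$ variables and uses no operator norm. If all sets are merged into a single block, the algorithm reduces to (1.1)–(1.2).

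**Theorem 6.3.** *Assume that*

(1) *$Q_0$ is affine and $\Pi_0A_0$ has closed range;*

(2) *there is $\bar x\in S_0$ with $A_i\bar x\in\operatorname{int}Q_i$ for all $i\ge1$;*

(3) *for each $i\ge1$, the point $A_ix^\dagger$ belongs to a closed ball of positive radius contained in $Q_i$.*

*Then Algorithm 6.2 is well defined, and there is $\theta\in(0,1)$ such that*
$$\|x_n-x^\dagger\|^2\le\theta^n\|x_0-x^\dagger\|^2\qquad(n\ge0).$$

*Proof.* Translate so that $x^\dagger=0$, and put $a=x_0$.

*Step 1: the iteration.* Lemma 2.1 gives $S_i\subset\mathscr E_n^i$. The complementarity in Lemma 2.2 gives $\mathscr E_n^i\cap\mathscr F_n^i\subset\mathscr F_{n+1}^i$. By induction, $S_i\subset\mathscr F_n^i$, so the method is well defined, and $a-x_n=\sum_iv_n^i$. Since $Q_0$ is affine, the point $0$ satisfies the inequality defining $\mathscr E_n^0$ with equality. The same induction then gives
$$\langle v_n^0,x_n\rangle=0,\qquad v_n^0\in V:=\operatorname{ran}(A_0^*\Pi_0). \tag{6.1}$$
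By (1), $V$ is closed. Put
$$\Delta_n=\|a\|^2-\|a-x_n\|^2=\|x_n\|^2+2\sum_i\langle v_n^i,x_n\rangle .$$
Every term on the right is nonnegative, because $0\in\mathscr F_n^i$. It suffices to prove that $\Delta_n-\Delta_{n+1}\ge c\Delta_n$ for some $c>0$.

From now on we drop the index $n$, and $\lesssim$ hides constants independent of $n$. Put $y=x_{n+1}-x_n$, $\lambda_i=\|v^i\|$, $d_i=d_i(x)$ and
$$\delta=\Delta_n-\Delta_{n+1}=\|y\|^2-2\sum_i\langle v^i,y\rangle .$$
Since $\langle v^i,y\rangle\le0$ for each $i$, we have $\|y\|^2\le\delta\le\Delta$. If $d_i>0$, then $g_i(x)\ne0$, and we put $u^i=g_i(x)/\|g_i(x)\|$. From $x_{n+1}\in\mathscr E_n^i$ and $\|g_i(x)\|\le\|A_i\|d_i$, we get $d_i\le\|A_i\|\langle u^i,-y\rangle$. Hence
$$d_i\lesssim\sqrt\delta,\qquad\lambda_id_i\lesssim\delta+\|v^i-\lambda_iu^i\|\sqrt\delta . \tag{6.2}$$
The numbers $\delta$ are summable, so $d_i(x_n)\to0$. Any weak cluster point $p$ of $\{x_n\}$ therefore lies in $\mathscr S$, and $\|a\|\le\|a-p\|\le\lim_n\|a-x_n\|$. Thus $\Delta_n\to0$.

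By (2), a ball of some radius $\rho>0$ about $\bar x$ lies in every $S_i$ with $i\ge1$. Since also $\bar x\in\mathscr F^0_n$,
$$\rho\sum_{i\ge1}\lambda_i\le\sum_{i\ge0}\langle v^i,x-\bar x\rangle=\langle a-x,x-\bar x\rangle\lesssim1 .$$

*Step 2: the interior balls.* For each $i\ge1$, we find a vector $b_i$ such that $\langle b_i,z\rangle\lesssim d_i(z)$ for all $z$, and
$$\|w-\|w\|b_i\|^2\lesssim\|w\|\,c\qquad\text{whenever }S_i\subset\{z:\langle w,z\rangle\le c\}. \tag{6.3}$$
If $0\in\operatorname{int}Q_i$, then $S_i$ contains a ball about $0$, and $b_i=0$ works.

Otherwise, the ball in (3) has radius $R$ and centre $-R\zeta$ for a unit vector $\zeta$. A hyperplane supporting $Q_i$ at $0$ also supports this ball, so $Q_i\subset\{\langle\zeta,\cdot\rangle\le0\}$. By (2), $A_i^*\zeta\ne0$. Put $b_i=A_i^*\zeta/\|A_i^*\zeta\|$. Then $\langle b_i,z\rangle\le d_i(z)/\|A_i^*\zeta\|$. Moreover, $S_i$ contains
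$$\{z:\|A_i\|^2\|z\|^2+2R\langle A_i^*\zeta,z\rangle\le0\},$$
which is a ball of some radius $\rho_i>0$ centred at $-\rho_ib_i$. Hence $c\ge\rho_i(\|w\|-\langle w,b_i\rangle)$, and (6.3) follows. Inequalities of this type underlie the conditional gradient analysis in [7].

Apply (6.3) with $w=v^i$ and $c=\langle v^i,x\rangle\le\Delta/2$. This gives
$$\|v^i-\lambda_ib_i\|\lesssim\sqrt\Delta . \tag{6.4}$$
If $d_i>0$, put $\xi=\|v^i-\lambda_iu^i\|$ and apply (6.3) with $w=\lambda_iu^i$ and $c=\langle w,x\rangle\le\Delta/2+\xi\sqrt\Delta$. Together with (6.4), this gives $\xi^2\lesssim\Delta+\xi\sqrt\Delta$, so $\xi\lesssim\sqrt\Delta$. By (6.2),
$$\lambda_id_i\lesssim\sqrt{\delta\Delta}\qquad(i\ge1), \tag{6.5}$$
and this is trivial when $d_i=0$.

*Step 3: the multipliers.* All sums below are over $i\ge1$. From $a=x+v^0+\sum v^i$, (6.1) and (6.4), we get
$$\Big\|P_{V^\perp}\Big(a-\sum\lambda_ib_i\Big)\Big\|\lesssim\sqrt\Delta .$$
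The $\lambda_i$ are bounded and $\Delta_n\to0$, so the system $P_{V^\perp}(a-\sum\lambda_i^*b_i)=0$, $\lambda^*\ge0$, is solvable. By Lemma 2.3, it has a solution, depending on $n$, with $|\lambda_i^*-\lambda_i|\lesssim\sqrt\Delta$. Then $v^*=a-\sum\lambda_i^*b_i$ belongs to $V$, and $\|v^*-v^0\|\lesssim\sqrt\Delta$.

By (1), $\|P_Vx\|\lesssim d_0$. Using (6.1), (6.2) and (6.5), we conclude that
$$
\begin{aligned}
\Delta\le2\langle a,x\rangle&=2\langle v^*-v^0,P_Vx\rangle+2\sum\lambda_i^*\langle b_i,x\rangle\\
&\lesssim\sqrt\Delta\,d_0+\sum(\lambda_i+\sqrt\Delta)\,d_i\lesssim\sqrt{\delta\Delta}.
\end{aligned}
$$
Thus $\Delta\lesssim\delta$, as required. □

Condition (3) holds for balls, half-spaces and convex bodies with $C^2$ boundary in finite dimensions. Neither strict complementarity nor independence of the active normals is assumed. The first problem of Example 6.1 satisfies (1)–(3), so Theorem 6.3 is false for the unmodified method.
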